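Claude

*Autonomous unpublished manuscript*

MSC: 90C20, 65K05, 62G08

# The price of keeping violated constraints active in convex and k-monotone regression

**Abstract**

The dual active set algorithm of Gudkov, Mironov, Sidorov and Tyshkevich turns every violated convexity constraint into an equality, refits by least squares, and never releases a constraint. It was stated to be exact, but it fails on five points. We ask by what factor its squared error can exceed the optimal one, in the worst case over data vectors. On $n$ equally spaced points, the best convex fit that keeps the initially violated constraints active has worst-case ratio $n/16+O(\sqrt n)$. For $k$-monotone fits with fixed $k\ge2$ this ratio has exact order $n^{2k-3}$. Later iterations can multiply the loss. The worst-case ratio of the whole algorithm is $e^{\Theta(n)}$ for every fixed $k\ge3$ on equally spaced points. With probability tending to one, the same holds for convex regression on a uniform random design. For convex regression on equally spaced points we prove the bound $9^tn/16$ after $t$ iterations. In that case the order for runs of unlimited length remains open.

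**Keywords:** dual active set algorithm, convex regression, $k$-monotone regression, pooling of violators, approximation ratio.

**Introduction.** A vector $z\in\mathbb R^n$ is $k$-monotone if

$$\Delta^kz_i=\sum_{j=0}^k(-1)^{k-j}\binom kj z_{i+j}\ge0,\qquad 1\le i\le n-k. \tag{1}$$

The cases $k=1$ and $k=2$ give monotone and convex vectors. When the observations are taken at points $x_1<\dots<x_n$ that need not be equally spaced, convexity means

$$\lambda_iz_i-z_{i+1}+(1-\lambda_i)z_{i+2}\ge0,\qquad \lambda_i=\frac{x_{i+2}-x_{i+1}}{x_{i+2}-x_i},\quad 1\le i\le n-2. \tag{2}$$

Write $K$ for the cone defined by (1) or (2). The regression problem asks for the point $\hat z\in K$ nearest to a given $y$ in the Euclidean norm. We put $d(y)=\|\hat z-y\|$.

In monotone regression a violated constraint can be made an equality once and for all [4, 5]. More generally, this is correct whenever the Gram matrix of the constraints has no positive off-diagonal entry [6]. Exact methods for convex regression, such as support reduction [7], revise their earlier decisions. Han and Curtis [8] observed that a primal-dual active set method which is exact for first differences can cycle for second differences.

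The paper [1] proposes to solve the convex problem without releasing any constraint, and states that the result is optimal. The approach is continued in [2] and, for $k=3$, in [3]. Our statements concern the algorithm printed in [1] and its direct extension to (1) and (2). Its output always lies in $K$, but it need not be $\hat z$.

This raises a question that does not seem to have been considered: *how much accuracy is lost by never releasing a violated constraint?* We measure the loss by the ratio of the squared error to $d(y)^2$, maximized over $y$, and obtain the following answers.

- On equally spaced points, keeping the initial violators active costs the factor $n/16+O(\sqrt n)$ for $k=2$, and a factor of order $n^{2k-3}$ for fixed $k\ge2$ (Theorem 1). This order is attained by monotone regression of the differences, the reduction that [1] sets aside as inexact.
- On equally spaced points with fixed $k\ge3$, the whole algorithm costs the factor $e^{\Theta(n)}$ (Theorem 2).
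- For $k=2$ it costs $e^{\Theta(n)}$ on a uniform random design, with probability tending to one (Theorem 3).

For $k=2$ on equally spaced points, our bounds for the whole algorithm match in order only when the number of iterations is bounded (Proposition 1). We know of no earlier bounds for these ratios.

## 1. The dual active set algorithm and its approximation ratio

**Preliminary analysis.** Let $a_i(z)$ be the left-hand side of (1) or (2), and let $D$ be the matrix with rows $a_i$. These rows are linearly independent, so the values $a_i(z)$ can be prescribed arbitrarily. For a set $S$ of indices, put

$$H(S)=\{z:\ a_i(z)=0\text{ for all }i\in S\}.$$

We will use the following form of the minimum-norm solution of a linear system. Let $H'\oplus H''$ be an orthogonal sum. Let $P:H'\to\mathbb R^q$ and $Q:H''\to\mathbb R^q$ be linear, with $Q$ onto. Then the shortest $u=u'+u''$ satisfying $Qu''-Pu'=\zeta$ has

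$$u''=Q^*(V+QQ^*)^{-1}\zeta,\qquad V=PP^*. \tag{3}$$

**The algorithm.** The method of [1] reads as follows.

> Set $S_0=\varnothing$, $z^0=y$, $t=0$.
>
> **while** $z^t\notin K$ **do**
> - set $S_{t+1}=S_t\cup\{i:\ a_i(z^t)<0\}$;
> - let $z^{t+1}$ be the orthogonal projection of $y$ onto $H(S_{t+1})$;
> - increase $t$ by one.
>
> Return $z^{\rm out}=z^t$.

The subspaces $H(S_t)$ are nested, so the increments $z^t-z^{t-1}$ are mutually orthogonal.

Take $k=2$ and $y=(1,-2,-6,14,-7)$. Then $\Delta^2y=(-1,24,-41)$, so $S_1=\{1,3\}$. Since

$$y=(1,-2,1,0,0)-7\,(0,0,1,-2,1),$$

the algorithm returns the zero vector, with squared error $286$. The convex vector $(1,0,0,0,0)$ has squared error $285$. The first Lagrange multiplier of the output equals $-1$. Thus Lemma 3 and the Theorem of [1] do not hold as stated.

Define

$$\pi=\sup_{y\notin K}\ \min_{z\in K\cap H(S_1)}\frac{\|z-y\|^2}{d(y)^2},\qquad \rho=\sup_{y\notin K}\frac{\|z^{\rm out}-y\|^2}{d(y)^2}.$$

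The number $\pi$ is a lower bound for the ratio of every method that keeps the initial violators active, whatever it does afterwards. In particular, $\rho\ge\pi$. We write $\pi_k(n)$ and $\rho_k(n)$ for the constraints (1), and $\rho(x)$ for the constraints (2).

## 2. The error analysis of the first iteration

**Lemmas.** Throughout this section the constraints are (1). The first lemma relates $\pi$ to the map $\mu\mapsto\mu^+=\max(\mu,0)$.

LEMMA 1. *We have $\pi_k(n)\le\sup_{\mu\ne0}\|D^\top\mu^+\|^2/\|D^\top\mu\|^2$.*

*Proof.* Let $y\notin K$, and let $z$ be its projection onto $K\cap H(S_1)$. The Karush–Kuhn–Tucker conditions give $z-y=D^\top\mu$, where $\mu^\top Dz=0$ and $\mu_i\ge0$ for $i\notin S_1$. If $\mu_i<0$, then $i\in S_1$ and so $(Dy)_i<0$. Since $D\hat z\ge0$,

$$\|z-y\|^2=-\mu^\top Dy\le-(\mu^+)^\top Dy\le(\mu^+)^\top D(\hat z-y)\le\|D^\top\mu^+\|\,d(y).$$

Divide by $\|z-y\|=\|D^\top\mu\|$. □

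For $k=1$ the supremum equals one, which recovers the classical pooling rule. The exponent in Theorem 1 is a discrete counterpart of the threshold $s=3/2$ for the boundedness of $f\mapsto|f|$ on the Sobolev spaces $H^s$ [9]. We do not use that result.

LEMMA 2. *Put $\phi(a,b)=\sqrt{a^2-ab+b^2}$. If $s_1,\dots,s_m\ge0$ and $s_0=s_{m+1}=0$, then*

$$\Phi:=\sum_{j=0}^m\phi(s_j,s_{j+1})\ge2\Big(\sum_{j=1}^ms_j^2\Big)^{1/2}.$$

*Proof.* We use induction on $m$. For $m\le1$ there is equality.

Let $m\ge2$, let $t$ be a smallest term among $s_1,\dots,s_m$, and let $a\ge b$ be its neighbours. Then $a\ge t$, and either $b=0$ or $b\ge t$. Hence $\phi(b,t)\ge t$ and $\phi(a,b)\le a$. Deleting $t$ therefore gives a sum $\Phi'\le\Phi-\delta$, where $\delta=\phi(a,t)+t-a\ge0$. The induction hypothesis implies $\Phi'\ge2a$, so

$$\Phi^2-\Phi'^2\ge(2a+\delta)^2-4a^2=-2a^2+2t^2+at+2(a+t)\phi(a,t).$$

By the Cauchy–Schwarz inequality, $(a+t)^2\phi(a,t)^2=(a+t)(a^3+t^3)\ge(a^2+t^2)^2$. Thus $\Phi^2-\Phi'^2\ge4t^2$, which completes the induction. □

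LEMMA 3. *For $k=2$ we have $\|D^\top\mu^+\|^2\le\big(n/16+O(\sqrt n)\big)\|D^\top\mu\|^2$, uniformly in $\mu$.*

*Proof.* Number the entries of $\mu$ by $2,\dots,n-1$ and extend them by zero. Then $g=D^\top\mu$ has entries $g_i=\mu_{i-1}-2\mu_i+\mu_{i+1}$. Assume $\|g\|=1$.

Call $\{i,i+1\}$ a crossing if exactly one of $\mu_i,\mu_{i+1}$ is positive. Let $\xi_1<\dots<\xi_m$ be the midpoints of the crossings, and let $s_j=|\mu_{i+1}-\mu_i|$ at the $j$-th crossing. We have

$$D^\top\mu^+=g\,\mathbf 1_{\{\mu>0\}}+\sum_jr^j,$$

where, for the $j$-th crossing $\{i,i+1\}$, the vector $r^j$ has $|\mu_{i+1}|$ in position $i$, has $|\mu_i|$ in position $i+1$, and is zero elsewhere. Its entries sum to $s_j$.

Two of these vectors overlap only if their crossings share a point $i$. In that case $s_j+s_{j+1}=|g_i|$, so $2\langle r^j,r^{j+1}\rangle\le g_i^2/2$. Consequently

$$\|D^\top\mu^+\|\le2+\Big(\sum_js_j^2\Big)^{1/2}. \tag{4}$$

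Let $M$ be the $C^1$ function with $M''=g_i$ on $(i-\frac12,i+\frac12)$ and $M(\frac12)=M'(\frac12)=0$. Then

$$M'(i+\tfrac12)=\mu_{i+1}-\mu_i,\qquad M(i+\tfrac12)=\tfrac12(\mu_i+\mu_{i+1}).$$

Put $\xi_0=\frac12$, $\xi_{m+1}=n+\frac12$ and $s_0=s_{m+1}=0$. At each $\xi_j$ we have $|M'|=s_j$ and $|M|\le s_j/2$. The signs of $M'$ alternate along the crossings.

Let $h_j=\xi_{j+1}-\xi_j$ and $E_j=\int_{\xi_j}^{\xi_{j+1}}(M'')^2$, so that $\sum h_j=n$ and $\sum E_j=1$. Put $X=s_j+s_{j+1}$ and $Y=|s_j-s_{j+1}|$. Bessel's inequality for the projection of $M''$ onto affine functions gives

$$h_jE_j\ge X^2+3\Big(M'(\xi_j)+M'(\xi_{j+1})-\frac{2\,(M(\xi_{j+1})-M(\xi_j))}{h_j}\Big)^2\ge X^2+3Y^2-\frac{6X^2}{h_j}.$$

The first inequality shows that $X^2\le h_jE_j$. Therefore

$$\sum_js_j\le\frac{\sqrt n}2,\qquad 4\phi(s_j,s_{j+1})^2=X^2+3Y^2\le(h_j+6)E_j.$$

Now set $\tilde s_j=(s_j-1)^+$. This substitution increases neither $X$ nor $Y$. At most $\sqrt n$ of the terms $\phi(\tilde s_j,\tilde s_{j+1})$ are nonzero. Lemma 2 and the Cauchy–Schwarz inequality give

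$$4\Big(\sum_j\tilde s_j^2\Big)^{1/2}\le2\sum_j\phi(\tilde s_j,\tilde s_{j+1})\le(n+6\sqrt n)^{1/2}.$$

Since $s_j^2\le\tilde s_j^2+2s_j$, we obtain $\sum s_j^2\le n/16+\frac{11}8\sqrt n$. It remains to apply (4). □

Let $\underline w$ be the greatest convex minorant of a vector $w$, and put $\varepsilon(w)=\frac12\max_i(w_i-\underline w_i)$. Then $\|\underline w+\varepsilon(w)-w\|_\infty=\varepsilon(w)$. The next lemma is a version of the well-known stability of the minorant; see, for example, [10].

LEMMA 4. *If $\Delta^2w_i\le0$, then $\Delta^2\underline w_i=0$. Moreover, for every convex vector $f$,*

$$\varepsilon(w)\le\|w-f\|_\infty,\qquad \varepsilon(w)\le\|w-f\|/\sqrt2.$$

*Proof.* The minorant touches $w$ at both ends and wherever it bends. At a bend, $\Delta^2w_i\ge\Delta^2\underline w_i>0$.

Let $j=\lambda a+(1-\lambda)b$ lie strictly between consecutive contact points $a$ and $b$, and put $e=w-f$. By the convexity of $f$,

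$$w_j-\underline w_j=w_j-\lambda w_a-(1-\lambda)w_b\le e_j-\lambda e_a-(1-\lambda)e_b.$$

The right-hand side is at most $2\|e\|_\infty$ and at most $\sqrt2\,\|e\|$. □

**The price of the initial violators.**

THEOREM 1. *For every fixed $k\ge2$ there is $c>0$ such that, for all large $n$,*

$$c\,n^{2k-3}\le\pi_k(n)\le\tfrac12\,4^{k-2}\,n^{2k-3}.$$

*The upper bound is achieved by taking $\Delta^{k-1}z$ to be the monotone regression of $\Delta^{k-1}y$ and choosing the constants of summation by least squares. For $k=2$,*

$$\pi_2(n)=\frac n{16}+O(\sqrt n).$$

*Proof. Upper bounds.* Put $w=\Delta^{k-2}y$. Define $z$ by $\Delta^{k-2}z=\underline w+\varepsilon(w)$, with its first $k-2$ entries equal to those of $y$. By Lemma 4, $z\in K\cap H(S_1)$. Applying the same lemma with $f=\Delta^{k-2}\hat z$ gives

$$\|z-y\|_\infty\le n^{k-2}\varepsilon(w)\le(2n)^{k-2}d(y)/\sqrt2.$$

This proves the general upper bound. The differences of $\underline w$ are the monotone regression of the differences of $w$ [4], and a least squares choice of the constants can only reduce the error. The sharper bound for $k=2$ follows from Lemmas 1 and 3.

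*Lower bounds.* Put $\ell=\lfloor(n-k)/2\rfloor$. Choose $f\in K$ with $a_\ell(f)=1$ and $a_i(f)=0$ for $i\ne\ell$. Subtract $1$ from its entry number $\ell+k$. The resulting vector has $a_i=0$ for all $i\le\ell$. After an arbitrarily small perturbation we obtain $y$ with $\{1,\dots,\ell\}\subset S_1$, and $\|y-f\|$ is as close to $1$ as we wish.

Let $\psi\in H^k(\mathbb R)$ vanish outside $[-1,1]$ and be nonnegative on $[0,1]$. Assume that $\psi(0)=0$, $\psi'(0)=1$ and that $\psi'$ is Lipschitz. Set

$$\mu_i=\ell\,\psi\big((i-\ell-1)/\ell\big).$$

This sequence vanishes outside $1\le i\le n-k$ and is nonnegative for $i>\ell$. Hence every $z\in K\cap H(S_1)$ satisfies

$$\langle D^\top\mu,z-f\rangle=\mu^\top Dz-\mu_\ell\ge-\mu_\ell=1+O(1/n).$$

A $k$-th difference is an average of the $k$-th derivative against a translate of a cardinal B-spline, and these translates sum to one. Jensen's inequality therefore gives $\|D^\top\mu\|^2\le\ell^{3-2k}\int(\psi^{(k)})^2$. Since $d(y)\le\|y-f\|$, it follows that

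$$\sqrt{\pi_k(n)}\ge\big(1+O(1/n)\big)\,\ell^{k-3/2}\Big(\int(\psi^{(k)})^2\Big)^{-1/2}-1.$$

Any smooth admissible $\psi$ gives the order $n^{2k-3}$. For $k=2$ take $\psi(x)=x(1-|x|)^2$ on $[-1,1]$. Then $\int(\psi'')^2=8$, and so $\sqrt{\pi_2(n)}\ge\sqrt n/4-O(1)$. □

## 3. The error analysis of the whole algorithm

**Lemmas.** We begin with a general upper bound.

LEMMA 5. *Suppose that $\|D\|^2\le\Lambda$, where $\|D\|$ is the operator norm. Then $\rho\le n\prod_i(\Lambda/D_{ii}^2)$.*

*Proof.* Put $u_0=y-\hat z$ and $u_t=z^t-z^{t-1}$. Let $R=S_t\setminus S_{t-1}$ and $m_i=-a_i(z^{t-1})>0$ for $i\in R$. These constraints are satisfied by $z^{t-2}$, or by $\hat z$ when $t=1$. Hence $m_i\le-a_i(u_{t-1})$, and $\|m\|^2\le\Lambda\|u_{t-1}\|^2$.

Let $G_t$ be the Gram matrix of the projections of the rows $a_i$, $i\in R$, onto $H(S_{t-1})$. Its eigenvalues are at most $\Lambda$, so

$$\|u_t\|^2=m^\top G_t^{-1}m\le\frac{\Lambda^{|R|}}{\det G_t}\,\|u_{t-1}\|^2.$$

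The product $\det G_1\cdots\det G_t$ is the Gram determinant of the rows indexed by $S_t$. The submatrix of $D$ with rows and columns in $S_t$ is triangular. By the Cauchy–Binet formula, this Gram determinant is at least $\prod_{i\in S_t}D_{ii}^2$. Thus

$$\|u_t\|^2\le d(y)^2\prod_{i\in S_t}(\Lambda/D_{ii}^2).$$

Every factor is at least one, and there are at most $n$ orthogonal increments. □

The next lemma turns a chain of corrections, each violating the next group of constraints, into a run of the algorithm.

LEMMA 6. *Let $\varnothing=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_T$ and $R_t=S_t\setminus S_{t-1}$. Let $m_i\ge0$ be given for $i\in S_T$. Let $u_t$ be the shortest vector in $H(S_{t-1})$ with $a_i(u_t)=m_i$ for $i\in R_t$. Suppose that, for $2\le t\le T$ and $i\in R_t$,*

$$a_i(u_s)=0\quad(s\le t-2),\qquad a_i(u_{t-1})<-m_i. \tag{5}$$

*Let $v\ne0$ satisfy $a_i(v)=m_i$ on $S_1$ and $a_i(v)=0$ on $S_T\setminus S_1$. Then $\rho\ge\|u_T\|^2/\|v\|^2$. This bound holds even when the supremum is restricted to runs of exactly $T$ iterations.*

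*Proof.* Replace every $m_i$ by $m_i+\eta$, with $\eta>0$ small. The corresponding vectors $u_t^\eta$ tend to $u_t$ as $\eta\to0$, and we can choose $v^\eta\to v$. Choose $y$ with

$$a_i(y)=-a_i(u_1^\eta+\dots+u_T^\eta)\qquad(i\in S_T).$$

For $i\notin S_T$, take $a_i(y)$ so large that $a_i$ is positive at $y+v^\eta$ and at all the points

$$z^t=y+u_1^\eta+\dots+u_t^\eta,\qquad 0\le t\le T.$$

The point $z^t$ lies in $H(S_t)$, and $z^t-y$ lies in the span of the rows indexed by $S_t$. So $z^t$ is the projection of $y$ onto $H(S_t)$.

For $i\in R_{t+1}$ we have $a_i(z^t)=-m_i-\eta<0$. For $i\in R_s$ with $s\ge t+2$, condition (5) gives

$$\lim_{\eta\to0}a_i(z^t)=-a_i(u_{s-1})-m_i>0.$$

Hence, for small $\eta$, the algorithm produces exactly $z^1,\dots,z^T$ and then stops. By orthogonality its error is at least $\|u_T^\eta\|$. On the other hand $y+v^\eta\in K$, so $d(y)\le\|v^\eta\|$. Let $\eta\to0$. □

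In both applications below, the first iteration cuts the data into long blocks. Each iteration also activates two constraints at one junction between blocks. These two constraints are nearly parallel, so satisfying both requires a large correction.

LEMMA 7. *Fix $k\ge3$. There are positive constants $c,\gamma,L_0$ such that*

$$\rho_k(n)\ge c\,(\gamma L)^{2T-2}$$

*for all integers $L\ge L_0$, $T\ge1$ and $n\ge(T+1)L$. Runs of $T$ iterations suffice for this bound.*

*Proof.* Take the blocks $I_s=\{sL+1,\dots,(s+1)L\}$, $0\le s\le T$. Let $F$ consist of the constraints whose points all lie in one block. A vector $z\in H(F)$ has $z_{sL+i}=p_s(i/L)$ on $I_s$, where the $p_s$ are arbitrary polynomials of degree less than $k$. We give these polynomials the norm

$$\|p\|_L^2=L^{-1}\sum_{i=1}^Lp(i/L)^2,$$

which tends to the norm of $L^2(0,1)$.

*The junctions.* For $1\le s\le T$, let the $s$-th pair consist of the constraints whose last points are $sL+1$ and $sL+3$. Both involve points of $I_{s-1}$ and of $I_s$, because $k\ge3$. Put $q_i=p_s(i/L)-p_{s-1}(1+i/L)$. On $H(F)$ the two constraints are positive multiples of

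$$A_s=q_1,\qquad B_s=\binom{k-1}2^{-1}\Big(q_3-kq_2+\binom k2q_1\Big).$$

We have

$$\binom{k-1}2(A_s-B_s)=(k-2)(q_2-q_1)-(q_3-2q_2+q_1).$$

It follows that

$$J_s:=\Big(A_s,\ \frac{L}{2(k+1)}(A_s-B_s)\Big)=Q_Lp_s-P_Lp_{s-1},$$

where, as $L\to\infty$, the linear maps $Q_L$ and $P_L$ tend to

$$Qp=\Big(p(0),\frac{p'(0)}{k^2-1}\Big),\qquad Pp=\Big(p(1),\frac{p'(1)}{k^2-1}\Big).$$

The $j$-th orthonormal Legendre polynomial on $[0,1]$ has value $\sqrt{2j+1}$ and derivative $j(j+1)\sqrt{2j+1}$ at $1$. At $0$ these are multiplied by $(-1)^j$ and $(-1)^{j+1}$ respectively. Summing over $j<k$ gives

$$PP^*=k^2\begin{pmatrix}1&1/2\\1/2&1/3\end{pmatrix},\qquad QQ^*=k^2\begin{pmatrix}1&-1/2\\-1/2&1/3\end{pmatrix},$$

$$(Q^*\zeta)(1)=(-1)^{k-1}k\,(\zeta_1-\zeta_2).$$

Let $0\preceq V\preceq PP^*$ and $\Sigma=V+QQ^*$. Then $\det\Sigma\le4k^4/3$. Evaluating the quadratic form of $V$ at $(1,\frac12)$ shows that

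$$V_{11}+V_{12}\ge-V_{22}/4\ge-k^2/12.$$

Hence $\Sigma_{11}+\Sigma_{12}\ge5k^2/12$, and

$$\Big|\big(Q^*\Sigma^{-1}(0,1)^\top\big)(1)\Big|=\frac{k\,(\Sigma_{11}+\Sigma_{12})}{\det\Sigma}\ge\frac5{16k}. \tag{6}$$

*The chain.* In Lemma 6, let $S_s$ consist of $F$ and the first $s$ pairs, and put $m_i=0$ on $F$. Start with $\alpha_1=1$. On the $s$-th pair prescribe either $(A_s,B_s)=(\alpha_s,0)$ or $(A_s,B_s)=(0,\alpha_s)$. These choices give, with opposite signs,

$$J_s(u_s)=\frac{L\alpha_s}{2(k+1)}\big((0,\pm1)+O(1/L)\big).$$

The vector $u_s$ vanishes outside $I_0\cup\dots\cup I_s$, which gives the first condition in (5).

Apply (3), with the Euclidean norm divided by $\sqrt L$. For $H'$ take the vectors of $H(F)$ supported on $I_0\cup\dots\cup I_{s-1}$ on which the earlier pairs vanish. For $H''$ take the polynomials on $I_s$. Restriction from $H'$ to $I_{s-1}$ does not increase the norm. So the polynomial of $u_s$ on $I_s$ is

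$$p_s=Q_L^*(V+Q_LQ_L^*)^{-1}J_s(u_s),\qquad 0\preceq V\preceq P_LP_L^*.$$

By (6) and compactness, for large $L$ one of the two choices gives

$$p_s(1)\ge2\gamma L\alpha_s,\qquad \|p_s\|_L=O(L\alpha_s),$$

with constants depending only on $k$. Make that choice. Both $A_{s+1}(u_s)$ and $B_{s+1}(u_s)$ then equal $-p_s(1)+O(\alpha_s)$, which is less than $-\gamma L\alpha_s$ for large $L$. Thus (5) holds with $\alpha_{s+1}=\gamma L\alpha_s$.

Finally, $\|u_T\|=\Omega(L^{3/2}\alpha_T)$. Since $P$ is onto, we can take for $v$ a polynomial supported on $I_0$, with $J_1(v)=J_1(u_1)$ and $\|v\|=O(L^{3/2})$. Lemma 6 gives the result. □

The factor $k-2$ in this proof vanishes for convex regression. There the amplification will come from the design. A line fitted through a tight group of points acts as a lever on a distant point.

Consider the constraints (2). Fix $r\ge2$ and indices $1\le n_0<\dots<n_{T+1}\le n$ such that $b_s:=n_{s+1}-r\ge n_s+2$. For $0\le s\le T$ put $I_s=\{n_s+1,\dots,n_{s+1}\}$. The last $r$ points of $I_s$ form its *lever*, and the other points form its *body*. On the lever put

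$$\tau_i=\frac{x_i-x_{b_s}}{x_{n_{s+1}}-x_{b_s}},\qquad \theta_s=\frac{\sum\tau_i(1-\tau_i)}{\sum\tau_i^2},\qquad \kappa_s=\sum(1-\tau_i-\theta_s\tau_i)^2.$$

Since $\theta_s$ minimizes the last sum, $\kappa_s\le r$.

Let $\nu_s$ be the measure with unit mass at each design point of the body and an additional mass $\kappa_s$ at $x_{b_s}$. Write $W$ for its total mass, and $\bar x$ and $\sigma^2$ for the mean and variance of $\nu_s/W$. The reproducing kernel of the affine functions in $L^2(\nu_s)$ is

$$\Gamma_s(x,x')=\frac1W\Big(1+\frac{(x-\bar x)(x'-\bar x)}{\sigma^2}\Big).$$

Note that

$$-W^2\sigma^2\,\Gamma_s(x_{b_s},x_{n_s})=\int(x_{b_s}-x)(x-x_{n_s})\,d\nu_s(x)>0. \tag{7}$$

Let $\beta_s\le1$ be the maximum of $p(x_{n_{s+1}})^2/\sum_{i\in I_s}p(x_i)^2$ over nonzero affine functions $p$. For $1\le s\le T$ define

$$\gamma_s=\frac{-\theta_s\,\Gamma_s(x_{b_s},x_{n_s})}{\beta_{s-1}+\Gamma_s(x_{n_s},x_{n_s})}>0.$$

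LEMMA 8. *For every design and every such choice of blocks,*

$$\rho(x)\ge|I_0|^{-1}\prod_{s=1}^T(\gamma_s/2)^2.$$

*Proof.* Let $F$ consist of the constraints centred at the interior points of the blocks, except the points $b_s$. On each block, a vector $z\in H(F)$ is a continuous broken line that may bend only at $x_{b_s}$. Let $p_s$ be the affine function that agrees with it on the body.

For $1\le s\le T$, the $s$-th pair consists of the constraints centred at $b_{s-1}$ and at $n_s+1$. On $H(F)$ they are positive multiples of

$$A_s=z_{n_s}-p_{s-1}(x_{n_s}),\qquad B_s=z_{n_s}-p_s(x_{n_s}).$$

In Lemma 6, let $S_s$ consist of $F$ and the first $s$ pairs. Put $m_i=0$ on $F$ and prescribe $(A_s,B_s)=(0,\alpha_s)$, where $\alpha_1=1$ and $\alpha_{s+1}=\gamma_s\alpha_s/2$. As before, $u_s$ vanishes outside $I_0\cup\dots\cup I_s$, which gives the first condition in (5).

Let $g$ represent the functional $z\mapsto p_s(x_{n_s})$ in the space of broken lines on $I_s$. Apply (3) with this functional as $Q$ and with $Pz=z_{n_s}$. Here $H'$ consists of the vectors of $H(F)$ supported on $I_0\cup\dots\cup I_{s-1}$ on which $A_s$ and the earlier pairs vanish. These vectors are affine on all of $I_{s-1}$. Therefore

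$$u_s|_{I_s}=-\frac{\alpha_s}{V+\|g\|^2}\,g,\qquad 0\le V\le\beta_{s-1}.$$

The vector $g$ is orthogonal to the broken line equal to $0$ on the body and to $\tau_i$ on the lever. Hence $g_i=g_{b_s}(1-\tau_i-\theta_s\tau_i)$ on the lever. It follows that $\langle g,z\rangle=\int g\,p_s\,d\nu_s$. Thus $g=\Gamma_s(\cdot,x_{n_s})$ on the body, and $\|g\|^2=\Gamma_s(x_{n_s},x_{n_s})$.

The affine part of $u_s$ on $I_s$ is increasing, because $x_{n_s}<\bar x$. It is positive at $x_{b_s}$ by (7). Consequently

$$(u_s)_{n_{s+1}}=-\theta_s\,(u_s)_{b_s}\le-\gamma_s\alpha_s,$$

and for $s<T$,

$$A_{s+1}(u_s)<B_{s+1}(u_s)=(u_s)_{n_{s+1}}<-\alpha_{s+1}.$$

This proves (5). We also have $\|u_T\|\ge\gamma_T\alpha_T\ge\prod_{s=1}^T(\gamma_s/2)$. For $v$ take the indicator of $I_0$. □

**Worst-case analysis.**

THEOREM 2. *For every fixed $k\ge3$ there is $c>0$ such that, for all large $n$,*

$$e^{cn}\le\rho_k(n)\le n\,4^{kn}.$$

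*Proof.* In Lemma 7 fix $L\ge L_0$ with $\gamma L\ge2$, and take $T=\lfloor n/L\rfloor-1$. For the upper bound use Lemma 5 with $\Lambda=4^k$ and $|D_{ii}|=1$. □

THEOREM 3. *Let $x_1<\dots<x_n$ be the order statistics of $n$ independent uniform points in $[0,1]$. There are absolute constants $c,C>0$ such that, for convex regression on this design,*

$$\mathbb P\big(e^{cn}\le\rho(x)\le e^{Cn}\big)\to1\qquad(n\to\infty).$$

*Proof.* The constraints (2) depend only on ratios of gaps. We may therefore assume that the gaps $h_i=x_{i+1}-x_i$ are independent standard exponential variables.

*Upper bound.* The absolute row sums of $D$ equal $2$ and its absolute column sums are at most $3$, so $\|D\|^2\le6$. The entries $D_{ii}=\lambda_i$ are uniform on $(0,1)$ and form a 1-dependent sequence. Hence $\sum_i\log(1/\lambda_i)\le2n$ with probability tending to one. On this event Lemma 5 gives $\rho(x)\le n\,6^ne^{4n}$.

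*Choice of the blocks.* Take $r=2000$. If $r-1$ of the numbers $\tau_i$ equal $1/32$ and the last equals $1$, then

$$\theta=\frac{31(r-1)}{r+1023}>20.$$

By continuity, $r$ independent exponential gaps give $\theta>20$ with positive probability.

Let $L$ be a large integer, to be fixed below, and put $T=\lfloor n/L\rfloor-3$. For $0\le s\le T+1$, choose $n_s$ among the numbers

$$(s+1)L+jr,\qquad 1\le j\le\sqrt L,$$

so that the lever ending at $n_s$ has the largest $\theta$. The candidate levers use disjoint sets of gaps. Hence $\mathbb P(\theta_s\le20)=e^{-\Omega(\sqrt L)}$.

For large $L$ the number $\gamma_s$ depends only on the window of gaps $h_i$ with $sL\le i<(s+3)L$. The sequence $(\gamma_s)$ is therefore stationary and 2-dependent.

*A typical window.* By Kolmogorov's inequality, with probability $1-O(L^{-1/2})$ all partial sums of the gaps in the window are within $L^{3/4}$ of their means. On this event, after rescaling, the moments of order at most two of $\nu_s$ and of the counting measure on $I_{s-1}$ tend uniformly to those of Lebesgue measure on $[0,1]$.

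The limiting kernel is $1+12(x-\frac12)(x'-\frac12)$. Thus, as $L\to\infty$,

$$L\,\Gamma_s(x_{b_s},x_{n_s})\to-2,\qquad L\,\Gamma_s(x_{n_s},x_{n_s})\to4,\qquad L\beta_{s-1}\to4.$$

If also $\theta_s>20$, then $\gamma_s\ge5-o(1)$. Hence $\mathbb P(\gamma_s<4)=O(L^{-1/2})$.

*An arbitrary window.* Put $\omega=3L\max h_i/\min h_i$, with the extrema taken over the window. Rescale so that the smallest gap is $1$. All distances between distinct points of the window then lie in $[1,\omega]$, and $W\le\omega$.

It follows that $\theta_s\ge1/(r\omega^2)$ and that the integral in (7) is at least $1$. Moreover,

$$W^2\sigma^2\big(\beta_{s-1}+\Gamma_s(x_{n_s},x_{n_s})\big)\le W^2\omega^2+W\omega^2\le2\omega^4.$$

So $\gamma_s\ge1/(2r\omega^6)$ always. For exponential gaps, $\mathbb E\log^2\omega=O(\log^2L)$.

*Combining the estimates.* Put $X_s=\log\min(\gamma_s/2,2)$. By the Cauchy–Schwarz inequality,

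$$\mathbb EX_s\ge\big(1-O(L^{-1/2})\big)\log2-O(L^{-1/4}\log L).$$

Fix $L$ so large that the right-hand side is positive. The $X_s$ have finite variance, so $\sum_{s\le T}X_s\ge\frac12T\,\mathbb EX_1$ with probability tending to one. Since $|I_0|\le2L$, Lemma 8 completes the proof. □

Neither construction applies to convex regression on equally spaced points. The last result shows that in this case one iteration can increase the uniform distance to $K$ only by a bounded factor.

PROPOSITION 1. *For $k=2$ and equally spaced points, every iterate satisfies*

$$\|z^t-y\|^2\le\frac{9^t}{16}\,n\,d(y)^2.$$

*Proof.* We first check that the orthogonal projection onto any $H(S)$ has norm at most $3$ in $\ell_\infty$. This is the discrete form of Ciesielski's bound [11].

Use the basis of hat functions. An interval of length $h$ between consecutive nodes contributes $(h^2-1)/(6h)$ to the off-diagonal entry of the Gram matrix. It contributes at least $(2h^2+1)/(6h)$ to each of the two diagonal entries. So in every row the diagonal entry $a$ is at least twice the sum $b$ of the others. The row sum $a+b$ is the sum of the values of the corresponding hat function. For the projection of a vector $w$, the normal equation at a coefficient $c$ of largest modulus gives $(a-b)|c|\le(a+b)\|w\|_\infty$. Hence $|c|\le3\|w\|_\infty$.

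Put $\varepsilon_t=\varepsilon(z^t)$ and $g=\underline{z^t}+\varepsilon_t$. We have $\Delta^2z^t_i\le0$ for all $i\in S_{t+1}$, so $g\in K\cap H(S_{t+1})$ by Lemma 4. Since $z^{t+1}$ is the projection of $z^t$ onto $H(S_{t+1})$,

$$\|z^{t+1}-z^t\|\le\|g-z^t\|\le\sqrt n\,\varepsilon_t,\qquad \varepsilon_{t+1}\le\|z^{t+1}-g\|_\infty\le3\varepsilon_t.$$

Lemma 4 also gives $\varepsilon_0^2\le d(y)^2/2$. Now sum the squares of the orthogonal increments. □

**Conclusion.** The rule that violated constraints stay active is exact for monotone regression, but for every $k\ge2$ it gives no constant approximation factor. On equally spaced points its price at the first iteration has order $n^{2k-3}$, with leading constant $1/16$ in the convex case. Repeating the rule makes the worst-case loss exponential for $k\ge3$ on equally spaced points, and for $k=2$ on a typical uniform design. These are worst-case statements: the data are chosen after the design, and nothing is claimed about the risk under random noise.

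One case is not settled. For convex regression on equally spaced points we have proved only

$$n/16-O(\sqrt n)\le\rho_2(n)\le n\,16^n.$$

The example in Theorem 1 leaves just one constraint outside $S_1$, so its run has at most two iterations. With Proposition 1, this shows that the ratio over runs of at most $t$ iterations has order $n$ for every fixed $t\ge2$. For $k\ge3$, by contrast, Lemma 7 shows that $t$ iterations can lose a factor of order $n^{2t-2}$. We do not know whether $\rho_2(n)=O(n)$.
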